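\documentclass[12pt, a4paper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\plo}{\underline{p}}
\newcommand{\pbar}{\overline{p}}
\DeclareMathOperator{\supp}{supp}

\title{The Limits of Price Discrimination with Ordered Market Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{bbm} show that market segmentation can generate every pair of consumer and producer surplus in a triangle. \citet{kuwahara} determines what remains when segments with different prices must be different. We study what remains when they must be ordered. For every value distribution with a finite mean, the whole triangle is achieved by segments that are weakly ranked by elasticity. Moreover, every efficient pair and every pair that weakly Pareto dominates uniform pricing is achieved with prices that are affiliated with values. If the distribution is atomless and demand is differentiable at the highest monopoly price, affiliation achieves no other boundary point of the triangle. Finally, for markets with bounded values, a density, and a concave Lipschitz revenue function, we characterize all pairs achievable when consumers with higher values face stochastically higher prices. The worst cases are truncated parallel shifts of the aggregate demand curve. With linear demand, the only new restriction is that deadweight loss cannot exceed half of profit.
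\end{abstract}

\section{Introduction}
\citet{bbm} identify everything that third-degree price discrimination can do to consumer and producer surplus: as the segmentation varies, the pair fills a triangle. \citet{kuwahara} points out that their reduction to direct segmentations, which have one segment for each price, may attach two prices to two copies of the same market. That note then shows, for finitely many values, that the triangle survives when differently priced segments are required to be different, unless aggregate demand is unit elastic.

Being different is much less than economists usually assume about segments. In the tradition of \citet{pigou} and \citet{robinson}, one group pays more than another because its demand is less elastic. In information economics, a higher signal is good news about the buyer's value, in the sense of affiliation \citep{milgromweber}. The segmentations behind the triangle need not have either property, and they may offer the best prices to the consumers with the highest values. This paper asks how much of the triangle can be reached when the segments are ordered in these familiar ways.

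We first show that ranking by elasticity places no restriction on surplus. For every value distribution with a finite mean, each point of the triangle is achieved by a segmentation in which a segment with a higher price has a weakly less elastic demand curve at all prices (Section \ref{sec: ranked}). For finitely many values, we determine exactly when these segments can also be made distinct. The ranking does restrict output, and we give the sharp bound.

Affiliation treats gains and losses differently (Section \ref{sec: affiliated}). For every distribution with a finite mean, it permits all efficient pairs and all Pareto improvements on uniform pricing. In particular, it permits the consumer-optimal pair. If values are atomless and demand is differentiable at the highest monopoly price, it rules out the rest of the boundary of the triangle.

We then measure how much harm remains possible under a weaker condition than affiliation, namely that consumers with higher values face stochastically higher prices (Section \ref{sec: monotone}). For markets with bounded values, a density, and a concave Lipschitz revenue function, we characterize the entire achievable set. Its lower frontier is generated by segments whose demand curves are truncated parallel shifts of aggregate demand. With linear demand, for instance, unrestricted segmentation can destroy one third of the total surplus of uniform pricing, whereas monotone segmentation can destroy at most one ninth. These results bound the affiliated set from inside and outside, but we do not determine that set completely.

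Our constructions build on two ideas of \citet{bbm}: keeping the uniform price optimal in every segment, and using unit-elastic pieces of demand to create indifference. They also construct direct segmentations for the two lower corners of the triangle, without imposing an order. Our use of a concave envelope resembles the ironing of \citet{myerson}. Parallel shifts of demand are assumed in \citet{cowan}, and are a leading case in \citet{acv} and \citet{fhs}, who all start from a given family of demand curves. Here only the aggregate curve is given, and parallel shifts emerge as the worst case. \citet{agb} show that optimal redistributive segmentations have monotone supports, and \citet{mensch} gives conditions for monotone signals to be optimal in persuasion. In those papers monotonicity is a property of an optimum, while we impose it and describe the feasible set.

\section{Model}\label{sec: model}
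The setting is that of \citet{bbm}, except that we allow any value distribution with a finite mean. A monopolist with zero cost faces a unit mass of consumers with unit demand. A \emph{market} $x$ is a Borel probability distribution on $(0,\infty)$ with a finite mean. Its demand and revenue at price $t\geq0$ are
\[
D_x(t)\triangleq x([t,\infty)),\qquad R_x(t)\triangleq tD_x(t).
\]
A price is \emph{optimal} for $x$ if it maximizes $R_x$. Since $R_x$ is upper semicontinuous and vanishes at zero and at infinity, the optimal prices form a nonempty compact subset of $(0,\infty)$.

Fix an \emph{aggregate market} $x^*$ with demand $D$ and revenue $R$. Let $\plo$ and $\pbar$ be its lowest and highest optimal prices, and put
\[
w^*\triangleq\int v\,dx^*(v),\qquad \pi^*\triangleq\max_tR(t),\qquad u^*\triangleq\int_{\pbar}^\infty D(t)\,dt.
\]
Thus $u^*$ is consumer surplus at the uniform price $\pbar$.

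A \emph{segmentation} is a joint distribution of a value $v$ and a price $p$ such that $v$ has distribution $x^*$ and $p$ is optimal for $x^p$, the conditional distribution of $v$ given $p$. Throughout, conditions on conditional distributions need only hold outside a null set. Any division of the market with optimal, possibly random, prices takes this form once we merge the consumers who face the same price. This is a direct segmentation in the revised sense of \citet{kuwahara}. The original definition requires in addition that $x^p\neq x^{p'}$ whenever $p\neq p'$, in which case we say that the segments are \emph{distinct}.

Consumer surplus, producer surplus, and output are
\[
u\triangleq\E[(v-p)^+],\qquad \pi\triangleq\E[p\,\ind\{v\geq p\}],\qquad q\triangleq\Prob(v\geq p).
\]
Because the monopolist could charge $\pbar$ everywhere, $(u,\pi)$ always lies in the surplus triangle
\[
T\triangleq\{(u,\pi): u\geq0,\ \pi\geq\pi^*,\ u+\pi\leq w^*\}.
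\]
If $\pi=\pi^*$, then every optimal uniform price is optimal in almost every segment.

We use two standard orders on markets. We write $x\preceq_e x'$ if
\begin{equation}\label{eq: elasticity}
D_x(t)D_{x'}(s)\leq D_x(s)D_{x'}(t)\quad\text{for all }0\leq s<t.
\end{equation}
This is the hazard rate order. It says that every price increase drives away a weakly larger fraction of the buyers in $x$ than in $x'$, so that $x$ is everywhere weakly more elastic. We write $x\preceq_\ell x'$ if
\begin{equation}\label{eq: lr}
x(B)\,x'(A)\leq x(A)\,x'(B)
\end{equation}
for all Borel sets $A$ and $B$ such that every point of $A$ is below every point of $B$. This is the likelihood ratio order. A segmentation is
\begin{itemize}
\item \emph{ranked} if $p<p'$ implies $x^p\preceq_e x^{p'}$;
\item \emph{affiliated} if $p<p'$ implies $x^p\preceq_\ell x^{p'}$;
\item \emph{monotone} if $\Prob(p>s\mid v)$ is nondecreasing in $v$ for every $s$.
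\end{itemize}
An affiliated segmentation is ranked, as one sees by taking $A=[s,t)$ and $B=[t,\infty)$. It is also monotone, since integrating \eqref{eq: lr} over $p\leq s<p'$ gives $\Prob(p>s\mid v\in A)\leq\Prob(p>s\mid v\in B)$; see \citet{lehmann}.

Finally, multiplying \eqref{eq: elasticity} by $st$ shows that if $x\preceq_e x'$ and $t$ is optimal for $x$, then
\begin{equation}\label{eq: single crossing}
R_{x'}(s)\leq R_{x'}(t)\quad\text{for all }s\leq t.
\end{equation}
Hence the highest optimal price is nondecreasing in either order. A monopolist who observes a signal affiliated with $v$ and charges the highest optimal price therefore generates an affiliated segmentation.

\section{Segments Ranked by Elasticity}\label{sec: ranked}
The usual proof of the triangle theorem does not deliver ordered segments.\\[1em]
\textbf{Example 1:} Let $x^*$ be uniform on $\{1,2,3\}$. The extremal segmentation of \citet{bbm}, priced in favor of consumers, gives the markets $x^1=(\frac12,\frac16,\frac13)$ and $x^2=(0,\frac23,\frac13)$ with weights $\frac23$ and $\frac13$. A price increase from $2$ to $3$ loses one third of the buyers in $x^1$ and two thirds in $x^2$, so the segmentation is not ranked. The low price is offered with probability $\frac13$ at value $2$ and with probability $\frac23$ at value $3$, so it is not monotone either.\\

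Nevertheless, a ranked segmentation with the same surplus pair always exists.
\begin{thm}\label{thm: ranked}
For every aggregate market, the set of surplus pairs achieved by ranked segmentations is $T$.
\end{thm}
The proof uses two families of markets. In the first, each segment consists of the part of one common distribution that lies above the segment's price. In the second, each segment is obtained by capping the values of one common distribution at the segment's price. Both families are automatically ordered, and the task is to find common distributions for which the prices are optimal and the segments add up to $x^*$. The two families cover the base of $T$. Revealing the lowest values to the monopolist then moves the base upward.

Theorem \ref{thm: ranked} allows two prices to share a market. The next result gives the counterpart of Theorem 2 and Proposition 1 of \citet{kuwahara} when this is forbidden.
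\begin{prop}\label{prop: distinct}
Suppose that the support of $x^*$ is $\{v_1<\dots<v_K\}$ with $K\geq2$.
\begin{enumerate}
\item Unless $v_1$ and $v_K$ are both optimal for $x^*$, ranked segmentations with distinct segments achieve all of $T$.
\item If both are optimal, they achieve exactly the points of $T$ with $\pi>\pi^*$ and the pairs generated by optimal uniform prices.
\end{enumerate}
\end{prop}
Although the ranking leaves surplus unrestricted, it limits how far output can fall. Let
\[
\overline R(t)\triangleq\max_{s\geq t}R(s).
\]
\begin{prop}\label{prop: output}
For every aggregate market, the set of outputs of ranked segmentations is the interval $[\underline q,1]$, where
\[
\underline q\triangleq\int_0^\infty\frac{\pi^*-\overline R(t)}{t^2}\,dt.
\]
\end{prop}
\noindent\textbf{Example 2:} If $x^*$ is uniform on $\{1,\dots,5\}$, then $\underline q=\frac5{12}$. Without the ranking, output can fall to $\frac25$. To see this, charge $4$ to all consumers with value $4$, to one third of those with value $3$, and to half of those with values $1$ and $2$, and charge $5$ to everyone else.

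\section{Affiliated Segments}\label{sec: affiliated}
Under affiliation, the desirable part of the triangle remains available, but its harmful extremes typically do not.
\begin{thm}\label{thm: affiliated}
\mbox{}
\begin{enumerate}
\item For every aggregate market, affiliated segmentations achieve every $(u,\pi)\in T$ such that $u+\pi=w^*$ or $u\geq u^*$. In the latter case, no price above $\pbar$ is needed.
\item If $x^*$ is atomless and $D$ is differentiable at $\pbar$, they achieve no other point on the boundary of $T$.
\end{enumerate}
\end{thm}
The consumer-optimal segmentation in part 1 has a simple description. Let $\widehat R$ be the least concave majorant of $R$ on $[0,\infty)$, and let
\begin{equation}\label{eq: omega}
\omega(v)\triangleq\widehat R(v)-v\widehat R'_+(v)
\end{equation}
be the intercept of its right tangent at $v$. Then $\omega/\pi^*$ is a distribution function. Each consumer receives a price drawn from this one distribution, conditional on being able to afford it.

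Part 2 combines two facts. If the monopolist gains nothing from a monotone segmentation, then no consumer is charged more than $\pbar$. If an affiliated segmentation leaves consumers no surplus, then it is perfect price discrimination. Under the assumptions of part 2, the corner $(0,\pi^*)$ is thus excluded for two separate reasons.

\section{Monotone Segmentations}\label{sec: monotone}
We now determine how much of the triangle is lost to monotonicity. We call $x^*$ \emph{concave} if it has a density $f$, its support has a largest point, which we normalize to one, and $R$ is concave and Lipschitz on $[0,1]$. No assumption is made on the shape of demand within segments.

Consider the shifted demand curves $D-c$, and pair each shift with its optimal prices:
\[
\Gamma\triangleq\Big\{(z,c)\in[0,1]\times[R'_-(1),1]\ :\ z\text{ maximizes }t\,(D(t)-c)\text{ over }t\in[0,1]\Big\}.
\]
This is the marginal revenue curve $c=R'(z)$, with any jumps filled in. For a random point $(Z,C)$ of $\Gamma$ with distribution $H$, let
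\[
e_H(t)\triangleq\E\big[(D(t)-C)\,\ind\{Z\leq t\}\big].
\]
Let $\mathcal H$ be the set of distributions $H$ on $\Gamma$ such that
\[
\E[C]=0\qquad\text{and}\qquad e_H(t)\geq0\quad\text{for all }t\in[0,1].
\]
The first condition says that the shifts cancel on average. In the segmentation that we associate with $H$, the number $e_H(t)$ is the mass of consumers with $p\leq t<v$, which explains the second condition. Its surplus pair is
\[
u_H\triangleq\int_0^1e_H(t)\,dt,\qquad \pi_H\triangleq\E\big[Z\,(D(Z)-C)\big].
\]
\begin{thm}\label{thm: monotone}
Let $x^*$ be concave. There exists a monotone segmentation with consumer surplus $u$ and producer surplus $\pi$ if and only if $(u,\pi)\in T$ and
\[
u\geq u_H\quad\text{and}\quad\pi\geq\pi_H\qquad\text{for some }H\in\mathcal H.
\]
\end{thm}
Thus every monotone segmentation is weakly better, for consumers as a whole and for the monopolist, than one built from parallel shifts of $D$, each truncated at a choke price. The search over joint distributions of values and prices reduces to a search over distributions on a curve.

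The idea behind the bound is as follows. Suppose that the probability of being priced out of the market falls as the value passes $t$. By monotonicity, this cannot be because higher values are offered better prices. It must be because some consumers just below $t$ face prices near $t$. A small price cut would attract them, so the monopolist must be making enough sales at these prices to resist the cut. Exclusion therefore has to be supported by profit.

In several cases the characterization is explicit. Here $\E[v^2]$ is the second moment of $x^*$.
\begin{cor}\label{cor: explicit}
Let $x^*$ be concave, and consider monotone segmentations.
\begin{enumerate}
\item The pair $(0,\pi)$ is achievable if and only if $\E[v^2]\leq\pi\leq w^*$. All of $T$ is achievable if and only if the graph of $R$ on $[0,1]$ consists of two line segments.
\item If $f$ is log-concave, the minimum total surplus is $\E[v^2]$.
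\item If $D(t)=1-t^k$ with $k>0$, the achievable set is
\[
\Big\{(u,\pi)\in T:\ w^*-u-\pi\leq\frac{\pi}{k+1}\Big\}.
\]
\end{enumerate}
\end{cor}
\noindent\textbf{Example 3:} Let $D(t)=1-t$. Uniform pricing gives $(u^*,\pi^*)=(\frac18,\frac14)$. The monotone set is the quadrilateral with vertices
\[
\left(\tfrac18,\tfrac14\right),\quad\left(\tfrac14,\tfrac14\right),\quad\left(0,\tfrac12\right),\quad\left(0,\tfrac13\right).
\]
Total surplus, which is $\frac38$ under uniform pricing, can fall to $\frac14$ under ranked segmentations but only to $\frac13$ under monotone ones. The last vertex is achieved by $p=\max\{v,Z\}$, where $Z$ is uniform on $[0,1]$ and independent of $v$.

By Theorem \ref{thm: affiliated}, this vertex is not achieved by an affiliated segmentation, but part of the new edge $2u+3\pi=1$ is. For $b\in(\frac12,1)$, charge $b$ to all consumers with $v\geq b$ and to a random fraction $(1-b)/b$ of the others, and charge $b/2$ to the rest. Both prices are optimal, the segmentation is affiliated, and
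\[
\pi=\frac{3b}{4}-\frac{b^2}{2},\qquad u=\frac{(1-b)^2}{2}+\frac{b(2b-1)}{8}=\frac{1-3\pi}{2}.
\]

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm: ranked}}
We first establish three lemmas. A \emph{chain} is a measurable family of markets $(x_r)_{r\in(0,1)}$ that is nondecreasing in $\preceq_e$ and satisfies $\int_0^1x_r\,dr=x^*$. It is an \emph{affiliated chain} if it is also nondecreasing in $\preceq_\ell$. A \emph{schedule} is a nondecreasing function $p(r)$ such that $p(r)$ is optimal for $x_r$. A null set of indices $r$ is always ignored.

\begin{lem}\label{lem: pooling}
Given a chain and a schedule, draw $r$ uniformly, draw $v$ from $x_r$, and set $p=p(r)$. The result is a ranked segmentation, and it is affiliated if the chain is. Two prices with positive probability have the same market only if $x_r$ is almost everywhere constant on the set of indices that receive either price.
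\end{lem}
\begin{proof}
The level sets of the schedule are ordered intervals, possibly single points, and $x^p$ is the average of $x_r$ over the corresponding interval. Averaging preserves the optimality of $p$. It also preserves \eqref{eq: elasticity} and \eqref{eq: lr}, which are linear in each market. Setting $s=0$ in \eqref{eq: elasticity} shows that $D_{x_r}(t)$ is nondecreasing in $r$. Its averages over two ordered intervals therefore coincide only if it is almost everywhere constant on their union. Applying this to all rational $t$ gives the last claim.
\end{proof}

\begin{lem}\label{lem: floor}
There are an affiliated chain and a schedule $s(r)\leq\plo$ such that $s(r)=\min\supp x_r$ and every optimal uniform price is optimal for every $x_r$.
\end{lem}
\begin{proof}
The function $\widehat R$ is nondecreasing, is at most $\min\{t,\pi^*\}$, and equals $\pi^*$ on $[\plo,\infty)$. Hence the function $\omega$ in \eqref{eq: omega} is nondecreasing and right-continuous, with $\omega(0+)=0$ and $\omega=\pi^*$ on $[\plo,\infty)$. Put $\widehat D(t)\triangleq\widehat R(t)/t$. Its derivative is $-\omega(t)/t^2$ almost everywhere, so
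\[
\widehat D(t)=\int_t^\infty\frac{\omega(v)}{v^2}\,dv.
\]
If $\widehat R(t)>R(t)$, then $\widehat R$ is affine near $t$, because $R$ is upper semicontinuous. In that case $\omega$ is constant near $t$. Therefore
\begin{equation}\label{eq: contact}
\widehat D(t)=D(t)\quad\text{for all }t>0\text{ in the support of }d\omega.
\end{equation}

We claim that $\omega(v)>0$ for $x^*$-almost every $v$. Choose points $t_n$ in the support of $d\omega$ with $\omega(t_n)>0$ that decrease weakly to $\inf\{v:\omega(v)>0\}$. By \eqref{eq: contact},
\[
x^*(\{\omega>0\})\geq D(t_n)=\widehat D(t_n)\longrightarrow\widehat D(0+)\geq D(0+)=1.
\]

Now draw $v$ from $x^*$, and then draw $s$ from the distribution $\ind\{s\leq v\}\,d\omega(s)/\omega(v)$. Almost surely, $s$ lies in the support of $d\omega$, $s\leq\plo$, and $\omega(s)>0$. Given $s$, the distribution of $v$ is the normalized restriction to $[s,\infty)$ of the measure $\nu$ defined by $d\nu\triangleq dx^*/\omega$.

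These restrictions increase with $s$ in $\preceq_\ell$. Indeed, let $s<s'$ and let $A$ lie below $B$. If $\nu(A\cap[s',\infty))=0$, the left side of \eqref{eq: lr} is zero. Otherwise $B\subset[s',\infty)$, and \eqref{eq: lr} follows from $\nu(A\cap[s',\infty))\leq\nu(A\cap[s,\infty))$.

It remains to find the optimal prices. Let $\omega(t)>0$. For $v\geq t$ we have $1/\omega(v)=1/\omega(t)+\int_{(t,v]}d(1/\omega)$. Integrating this identity over $v\geq t$, first against $x^*$ and then against $\omega(v)v^{-2}dv$, gives
\[
\nu([t,\infty))=\frac{D(t)}{\omega(t)}+\int_{(t,\infty)}D\,d(1/\omega),
\qquad
\frac1t=\frac{\widehat D(t)}{\omega(t)}+\int_{(t,\infty)}\widehat D\,d(1/\omega).
\]
The two integrals are equal by \eqref{eq: contact}. Thus
\[
t\,\nu([t,\infty))=1-\frac{\widehat R(t)-R(t)}{\omega(t)}.
\]
The right side is at most one. It equals one at $t=s$ and at every optimal uniform price. Prices below $s$ are worse than $s$, so all these prices are optimal in the market indexed by $s$. Since $s$ is optimal and the support lies in $[s,\infty)$, the lowest point of the support is $s$. We obtain the chain by letting $s(r)$ be the quantile function of $s$.
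\end{proof}

\begin{lem}\label{lem: cap}
There are a chain and a schedule $z(r)\geq\pbar$ such that $z(r)=\max\supp x_r$ and every optimal uniform price is optimal for every $x_r$. Output under this schedule is $\underline q$.
\end{lem}
\begin{proof}
The function $\overline R$ is nonincreasing and left-continuous, equals $\pi^*$ on $[0,\pbar]$, and vanishes at infinity. Hence there is a random variable $Z\geq\pbar$ with $\Prob(Z\geq t)=\overline R(t)/\pi^*$. If $R(t)<\overline R(t)$, then $\overline R$ is constant near $t$ by upper semicontinuity. It follows that $R(Z)=\overline R(Z)>0$ almost surely.

Wherever $D(t)>0$, define
\[
G(t)\triangleq\pi^*D(t)/\overline R(t).
\]
This function is left-continuous, and $G(0+)=1$. It is also nonincreasing. To see this, write $\pi^*/G(t)=\max_{s\geq t}sD(s)/D(t)$ and take $t'>t$ with $D(t')>0$. Each term with $s\leq t'$ is at most $t'$, and each term with $s\geq t'$ is at most $sD(s)/D(t')$. Both bounds are at most $\pi^*/G(t')$.

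Let $z(r)$ be the quantile function of $Z$, and let $x_r$ have demand $G(t)$ for $t\leq z(r)$ and zero for $t>z(r)$. These markets average to $x^*$ because $G(t)\Prob(Z\geq t)=D(t)$. They form a chain, because \eqref{eq: elasticity} holds with equality whenever its left side is positive. Revenue in $x_r$ at a price $t\leq z(r)$ is $\pi^*R(t)/\overline R(t)\leq\pi^*$, with equality at $z(r)$ and at every optimal uniform price. Finally, output is
\[
\E[G(Z)]=\pi^*\,\E[1/Z]=\pi^*\int_0^\infty\frac{\Prob(Z<t)}{t^2}\,dt=\underline q.\qedhere
\]
\end{proof}

We now prove the theorem, beginning with the base of $T$. Let $p^\circ$ be an optimal uniform price. For $\tau\in[0,1]$, consider the following schedules on the chains of Lemmas \ref{lem: floor} and \ref{lem: cap}, respectively:
\begin{equation}\label{eq: schedules}
p^-_\tau(r)\triangleq\begin{cases}s(r)&\text{if }r\leq\tau,\\ p^\circ&\text{if }r>\tau,\end{cases}
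\qquad
p^+_\tau(r)\triangleq\begin{cases}\pbar&\text{if }r\leq\tau,\\ z(r)&\text{if }r>\tau.\end{cases}
\end{equation}
Each gives profit $\pi^*$, because $\pbar$ is optimal in every market of either chain. Consumer surplus and output are continuous in $\tau$ by dominated convergence. Under $p^-_1$ everyone buys, and under $p^+_0$ nobody receives any surplus. Hence, with $p^\circ=\pbar$, the first family achieves every $u\in[u^*,w^*-\pi^*]$ and the second achieves every $u\in[0,u^*]$. By Lemma \ref{lem: pooling}, all these segmentations are ranked, and those in the first family are affiliated.

Next, let $Q$ be the quantile function of $x^*$ and let $\alpha\in[0,1)$. For $r\leq\alpha$, let $x_r$ be the point mass at $Q(r)$, priced at $Q(r)$. We call these consumers \emph{revealed}. The others form the \emph{residual market}, whose unnormalized demand is $\min\{D,1-\alpha\}$. Apply the preceding construction to the residual market, using the indices in $(\alpha,1)$. All its values and optimal prices are at least $Q(\alpha)$. A point mass at $v$ precedes, in $\preceq_\ell$, every market supported on $[v,\infty)$. We therefore obtain a chain and a schedule for $x^*$, and the chain is affiliated if the residual chain is. Profit is
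\[
\Pi(\alpha)\triangleq\int_0^\alpha Q(r)\,dr+\max_t\,t\min\{D(t),1-\alpha\}.
\]
Revealed consumers trade and receive no surplus, so consumer surplus ranges over all of $[0,w^*-\Pi(\alpha)]$.

As a function of $\beta=1-\alpha$, the last term of $\Pi$ is nondecreasing, and its ratio to $\beta$ is nonincreasing. Hence $\Pi$ is continuous on $[0,1)$. Moreover, $\Pi(0)=\pi^*$ and $\Pi(\alpha)\to w^*$ as $\alpha\to1$. Every point of $T$ with $\pi<w^*$ is therefore achieved. The remaining point $(0,w^*)$ is achieved by $p=v$, which is affiliated. \qed

\subsection{Proof of Proposition \ref{prop: distinct}}
Call a market with at least two values \emph{exceptional} if its lowest and highest values are both optimal prices. We check distinctness by the criterion in Lemma \ref{lem: pooling}.

First, suppose that $x^*$ is not exceptional and $\pi=\pi^*$. Let $u^{**}\geq u^*$ be consumer surplus at the uniform price $\plo$. The function $\widehat R$ is piecewise linear with a kink at $\plo$, so $s(r)=\plo$ on a set of positive measure. Under $p^-_\tau$ with $p^\circ=\plo$, each price $p$ in use is thus charged on a set of indices of positive measure where $\min\supp x_r=p$. The segments are therefore distinct, and they achieve every $u\in[u^{**},w^*-\pi^*]$. Similarly, $\overline R$ jumps immediately after $\pbar$, so $z(r)=\pbar$ on a set of positive measure. Hence $p^+_\tau$ achieves every $u\in[0,u^*]$ with distinct segments.

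For $u\in(u^*,u^{**})$, we use that $\plo>v_1$ or $\pbar<v_K$. In the former case, $s(r)$ takes both values $v_1$ and $\plo$. In the latter case, $z(r)$ takes both values $\pbar$ and $v_K$. So one of the two chains is not constant. On that chain, charge $\plo$ if $r\leq\tau$ and $\pbar$ otherwise. The two segments are distinct, and consumer surplus moves continuously from $u^*$ to $u^{**}$.

Second, let $x^*$ be arbitrary and $\pi>\pi^*$. The case $\pi=w^*$ is immediate, so choose $\alpha\in(0,1)$ with $\Pi(\alpha)=\pi<w^*$. The residual market has at least two values. If it is not exceptional, apply the first step to it. Adding the revealed consumers preserves distinctness, since a point mass has only one optimal price.

Suppose instead that the residual market is exceptional, with lowest value $v_j$. Charging $v_j$ to a random fraction $\tau$ of it and $v_K$ to the rest achieves every $u\in[0,w^*-\pi]$. The segments are distinct if $\tau\in\{0,1\}$ or if some consumers with value $v_j$ are revealed. Otherwise $j\geq2$, and all consumers with value $v_{j-1}$ are revealed. In that case, move a mass $\varepsilon/v_{j-1}$ of them into the segment priced at $v_j$. Also move into that segment a mass $\varepsilon/v_j$ of consumers with value $v_j$ from the segment priced at $v_K$. For small $\varepsilon>0$, all prices remain optimal. The first move costs $\varepsilon$ in profit, the second earns $\varepsilon$, and neither affects consumer surplus. The ratio of the masses in the $v_K$-segment to those in the $v_j$-segment is now zero at $v_{j-1}$, less than $(1-\tau)/\tau$ at $v_j$, and equal to $(1-\tau)/\tau$ above $v_j$. The segments are thus distinct and affiliated.

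Finally, suppose that $x^*$ is exceptional and a ranked segmentation has $\pi=\pi^*$. Then $v_1$ and $v_K$ are optimal in every segment, so $D_{x^p}(v_1)=1$ and $D_{x^p}(v_K)=v_1/v_K$. For $p<p'$, the ratio $D_{x^{p'}}/D_{x^p}$ is nondecreasing on $[v_1,v_K]$ and equals one at both ends. Hence all segments coincide, and distinctness leaves only uniform pricing. \qed

\subsection{Proof of Proposition \ref{prop: output}}
By Lemma \ref{lem: cap} and continuity, the schedules \eqref{eq: schedules} with $p^\circ=\pbar$ achieve every output in $[\underline q,1]$. For the lower bound, take a ranked segmentation and let $L(t)\triangleq\E[p\,\ind\{p\leq v,\ p<t\}]$. Since $\int_p^\infty t^{-2}dt=1/p$, we have $q=\int_0^\infty L(t)t^{-2}dt$. It suffices to show that
\[
L(t)\geq\pi^*-\overline R(t)\quad\text{for all }t.
\]
This is clear if $t\leq\pbar$, where the right side is zero. It is also clear if $\Prob(p\geq t)=0$, where $L(t)=\pi\geq\pi^*$.

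Otherwise, let $P$ be a set of prices of probability one on which optimality and the ranking hold, and take $b\in P$ with $b\geq t$. For $p\in P$, optimality gives $R_{x^p}(\pbar)\leq R_{x^p}(p)$. If $p\geq b$, then \eqref{eq: single crossing} also gives $R_{x^p}(\pbar)\leq R_{x^p}(b)$. Therefore
\[
\pi^*=\E[R_{x^p}(\pbar)]\leq L(b)+R(b)\leq L(b)+\overline R(t).
\]
Take $b$ to be the smallest point of $P\cap[t,\infty)$, or let it decrease to the infimum if there is none. Then $L(b)$ equals or converges to $L(t)$. \qed

\subsection{Proof of Theorem \ref{thm: affiliated}}
\textbf{(part 1)} In the proof of Theorem \ref{thm: ranked}, applying $p^-_1$ to the residual market achieves $(w^*-\Pi(\alpha),\Pi(\alpha))$ with an affiliated segmentation. Together with $p=v$, this covers all efficient pairs.

Now let $(u,\pi)\in T$ with $u\geq u^*$, and put $\alpha_0\triangleq1-D(\pbar)$. For $\alpha\leq\alpha_0$, residual demand is at most $D$ and agrees with $D$ on $[\pbar,\infty)$. So its highest optimal price is $\pbar$, which yields profit $\pi^*$ and consumer surplus $u^*$. In particular, $\Pi(\alpha_0)=w^*-u^*\geq\pi$, and we can choose $\alpha\leq\alpha_0$ with $\Pi(\alpha)=\pi$. On the residual market, the schedules $p^-_\tau$ with $p^\circ=\pbar$ achieve every consumer surplus in $[u^*,w^*-\pi]$, and they use no price above $\pbar$.

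\medskip\noindent
\textbf{(part 2)} The other boundary points of $T$ satisfy either $\pi=\pi^*$ and $u<u^*$, or $u=0$ and $\pi<w^*$. They are excluded by the next two lemmas.

\begin{lem}
Suppose that $D$ is differentiable at $\pbar$. If a monotone segmentation has $\pi=\pi^*$, then $p\leq\pbar$ almost surely, and hence $u\geq u^*$.
\end{lem}
\begin{proof}
Fix $s$, and let $\varphi$ be a nondecreasing version of $\Prob(p>s\mid v)$. Since $\pbar$ is optimal in almost every segment, it maximizes $t\int_{[t,\infty)}\varphi\,dx^*$. The right derivative of this function at $\pbar$ is therefore nonpositive. There is no atom at $\pbar$, and $\pbar D'(\pbar)=-D(\pbar)$, so this derivative equals
\[
\int_{(\pbar,\infty)}\big(\varphi(v)-\varphi(\pbar+)\big)\,dx^*(v).
\]
The integrand is nonnegative. Thus $\varphi$ is $x^*$-almost everywhere constant above $\pbar$. As $s$ was arbitrary, $p$ and $v$ are independent conditional on $v\geq\pbar$. For almost every $p$, the function $R_{x^p}$ is then a multiple of $R$ on $[\pbar,\infty)$, and the multiple is positive because $\pbar$ is optimal for $x^p$. Since $R(t)<R(\pbar)$ for all $t>\pbar$, no such $t$ is optimal for $x^p$.
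\end{proof}

\begin{lem}
Suppose that $x^*$ is atomless. If an affiliated segmentation has $u=0$, then $p=v$ almost surely.
\end{lem}
\begin{proof}
Since $u=0$ and optimal revenue is positive, almost every $x^p$ is concentrated on $(0,p]$ and has an atom at $p$. The distribution of $p$ is then atomless, for otherwise $x^*$ would have an atom. Let $P$ be a set of prices of probability one on which these properties and affiliation hold. For $p<p'$ in $P$, inequality \eqref{eq: lr} gives
\[
x^p(\{p\})\;x^{p'}((0,p))\leq x^p((0,p))\;x^{p'}(\{p\}).
\]
For fixed $p'$, the right side vanishes for all but countably many $p$, and for those $p$ where it vanishes we get $x^{p'}((0,p))=0$. For almost every $p'$, each interval $(p'-\varepsilon,p')$ has positive probability, and so contains uncountably many points of $P$. Hence $x^{p'}((0,p'))=0$, and $x^{p'}$ is the point mass at $p'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm: monotone}}
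We first record some properties of $\Gamma$. It is compact and contains $(0,1)$. By concavity, it contains $(v,R'(v))=(v,D(v)-vf(v))$ for almost every $v$. Along $\Gamma$, a strictly higher $z$ has a weakly lower $c$. Moreover, $D(z)-c\geq0$ on $\Gamma$. For $H\in\mathcal H$, the condition $\E[C]=0$ gives $u_H=\E[\int_Z^1D(t)\,dt+CZ]$, and hence
\begin{equation}\label{eq: total}
u_H+\pi_H=\E\Big[\int_Z^1vf(v)\,dv\Big].
\end{equation}

\begin{lem}\label{lem: shifts}
For every $H\in\mathcal H$, some monotone segmentation achieves $(u_H,\pi_H)$.
\end{lem}
\begin{proof}
Write $(Z,C)=(z(r),c(r))$ with $r$ uniform on $(0,1)$, $z$ nondecreasing, and $c$ nonincreasing. The running average
\[
M(r)\triangleq\frac1r\int_0^rc(s)\,ds
\]
satisfies $c(r)\leq M(r)\leq1$ and $M(1)=0$. Give group $r$ the unnormalized demand
\[
D_r(t)\triangleq(D(t)-c(r))\,\ind\{D(t)\geq M(r)\}\quad\text{for }t\in[0,1],
\]
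and zero demand above one. This function is nonnegative, nonincreasing, and left-continuous.

For fixed $t$, the function $\rho\mapsto\rho(D(t)-M(\rho))$ is absolutely continuous, starts at zero, and has derivative $D(t)-c(\rho)$. Its positive part therefore has derivative $D_\rho(t)$ almost everywhere, so
\begin{equation}\label{eq: cumulative}
\int_0^\rho D_r(t)\,dr=\rho\,(D(t)-M(\rho))^+.
\end{equation}
At $\rho=1$, this says that the groups add up to $x^*$. For general $\rho$, it says that a consumer with value $v$ belongs to a group $r\leq\rho$ with probability $\rho\,\ind\{D(v)\geq M(\rho)\}$, which is nonincreasing in $v$. Charging $z(r)$ to group $r$ thus makes the price stochastically increasing in the value.

To check optimality, fix $r$, and put $z=z(r)$ and $r_0=\Prob(Z<z)\leq r$. Then
\[
r\,(D(z)-M(r))=e_H(z-)+\int_{r_0}^r(D(z)-c(s))\,ds\geq0,
\]
where $e_H(0-)=0$ and we use $(z,c(s))\in\Gamma$ for $s\in(r_0,r)$. Hence $D_r(z)=D(z)-c(r)$. Revenue in group $r$ at any other price $t$ is either zero or $t(D(t)-c(r))$ with $t\leq1$. By the definition of $\Gamma$, the price $z$ is optimal, and total profit is $\pi_H$.

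Finally, let $h(t)\triangleq\Prob(Z\leq t)$. By \eqref{eq: cumulative}, consumer surplus is
\[
\int_0^1\int_{z(r)}^1D_r(t)\,dt\,dr=\int_0^1\int_0^{h(t)}D_r(t)\,dr\,dt=\int_0^1e_H(t)^+\,dt=u_H.\qedhere
\]
\end{proof}

For the converse, fix weights $\mu,\kappa\geq0$. For a continuous nondecreasing function $m:[0,1]\to\mathbb R$, define
\[
A_m(z)\triangleq\int_z^1(\mu v-m(v))f(v)\,dv,\qquad \eta_m(z)\triangleq m(z)+(\kappa-\mu)z.
\]
\begin{lem}\label{lem: bound}
Suppose that $A_m(0)\geq J$ and that $A_m(v)+\eta_m(v)\,vf(v)\geq J$ for almost every $v\in[0,1]$. Then every monotone segmentation satisfies $\mu u+\kappa\pi\geq J$.
\end{lem}
\begin{proof}
We drop the subscript $m$. The claim is trivial if $J\leq0$. Otherwise it suffices to prove it for every smaller positive number in place of $J$, so we may assume $A(0)>J>0=A(1)$. Let $a\in(0,1)$ be the largest point with $A(a)=J$, and put $\psi\triangleq J-A$ on $[a,1]$. Then $\psi(a)=0$ and $\psi(1)=J$. Almost everywhere on $(a,1)$,
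\begin{equation}\label{eq: psi}
\psi'(v)=(\mu v-m(v))f(v),\qquad \eta(v)f(v)\geq\psi(v)/v>0.
\end{equation}
In particular, $f>0$ almost everywhere on $(a,1)$, and $\eta\geq0$ on $[a,1]$ by continuity. Note that $p\leq1$ almost surely. Let $n(v)\triangleq\Prob(p>v\mid v)$ for $v\in(a,1)$, and let $n(v)\triangleq0$ for $v\geq1$.

\emph{Step 1: raising the low prices.} Replacing $p$ by $\hat p\triangleq\max\{p,a\}$ cannot increase profit, by optimality, and it cannot increase consumer surplus. Therefore
\begin{align*}
\mu u+\kappa\pi&\geq\E\big[(\mu v-m(\hat p)+\eta(\hat p))\,\ind\{v\geq\hat p\}\big]\\
&\geq\E\big[(\mu v-m(v))\,\ind\{v\geq\hat p\}\big]+\E\big[\eta(p)\,\ind\{v\geq p>a\}\big],
\end{align*}
where the second line uses that $m$ is nondecreasing and $\eta(a)\geq0$. The first expectation in that line is $\int_a^1\psi'(1-n)\,dv=J-\int_a^1\psi'n\,dv$. It remains to prove that
\begin{equation}\label{eq: key}
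\E\big[\eta(p)\,\ind\{v\geq p>a\}\big]\geq\int_a^1\psi'(v)\,n(v)\,dv.
\end{equation}

\emph{Step 2: small price cuts.} For $\delta>0$, let $B_\delta$ be the event $\{v<p\leq(1+\delta)v\}$. Since $p$ is at least as profitable as $p/(1+\delta)$ in $x^p$,
\[
\delta\,\Prob(v\geq p\mid p)\geq\Prob(B_\delta\mid p).
\]
So the left side of \eqref{eq: key} is at least $\delta^{-1}\E[\eta(p)\ind\{v>a\}\ind_{B_\delta}]$. We also have $\Prob(B_\delta)\leq\delta$, and $|p-v|\leq\delta$ on $B_\delta$. As $\eta$ is uniformly continuous, replacing $\eta(p)$ by $\eta(v)$ changes this bound by $o(1)$ as $\delta\to0$. By \eqref{eq: psi}, the left side of \eqref{eq: key} is thus at least
\begin{equation}\label{eq: cut}
\frac1\delta\int_a^1\psi(v)\,\Prob(B_\delta\mid v)\,\frac{dv}{v}-o(1).
\end{equation}

\emph{Step 3: monotonicity.} For almost every $v\in(a,1)$,
\[
\Prob(B_\delta\mid v)=n(v)-\Prob(p>(1+\delta)v\mid v)\geq n(v)-n((1+\delta)v).
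\]
Substitute this into \eqref{eq: cut}, write $\psi(v)=\int_a^v\psi'(s)\,ds$, and change the order of integration. The integral term in \eqref{eq: cut} is then at least
\[
\int_a^1\psi'(s)\,\frac1\delta\int_s^1\big[n(v)-n((1+\delta)v)\big]\frac{dv}{v}\,ds
=\int_a^1\psi'(s)\left[\frac1\delta\int_s^{(1+\delta)s}n(v)\,\frac{dv}{v}\right]ds.
\]
The last bracket lies in $[0,1]$, and it converges to $n(s)$ for almost every $s$ by Lebesgue's differentiation theorem. Dominated convergence gives \eqref{eq: key}.
\end{proof}

We can now complete the proof of the theorem.

\medskip\noindent
\textbf{(if part)} A mixture of monotone segmentations is a monotone segmentation, so the achievable set is convex. It contains $(u_H,\pi_H)$ by Lemma \ref{lem: shifts}. It contains $(u_H,w^*-u_H)$ and $(w^*-\pi_H,\pi_H)$ by Theorem \ref{thm: affiliated}. Every point of $T$ with $u\geq u_H$ and $\pi\geq\pi_H$ is a convex combination of these three.

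\medskip\noindent
\textbf{(only if part)} Fix $\mu,\kappa\geq0$. For a continuous nondecreasing $m$ and any distribution $H$ on $\Gamma$, put
\[
g_m(z,c)\triangleq A_m(z)+\eta_m(z)(D(z)-c),\qquad \Lambda(H,m)\triangleq\E[g_m(Z,C)].
\]
Integration by parts yields
\[
\Lambda(H,m)-\Lambda(H,0)=\E\Big[m(Z)(D(Z)-C)-\int_Z^1mf\,dv\Big]=-m(1)\,\E[C]-\int_0^1e_H\,dm.
\]
If $H\in\mathcal H$, this difference is nonpositive for every $m$, and $\Lambda(H,0)=\mu u_H+\kappa\pi_H$ by \eqref{eq: total}. If $H\notin\mathcal H$, the difference is unbounded above. Indeed, if $\E[C]\neq0$, we can use constant functions $m$. If $\E[C]=0$, then $e_H(1)=0$ and the right-continuous function $e_H$ is negative on some interval, so we can let $m$ increase only there.

It follows that $\mathcal H$ is the set of $H$ with $\Lambda(H,m)\leq\Lambda(H,0)$ for all $m$, which is convex and weakly compact. It is nonempty, since it contains the point mass at $(\pbar,0)$.

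The function $\Lambda$ is affine and continuous in each argument, both arguments range over convex sets, and the set of distributions on $\Gamma$ is weakly compact. Under these conditions, the minimax theorem of \citet{sion} allows us to exchange the minimum and the supremum:
\[
\min_{H\in\mathcal H}(\mu u_H+\kappa\pi_H)=\min_H\sup_m\Lambda(H,m)=\sup_m\min_\Gamma g_m.
\]
For each $m$, evaluating $g_m$ at $(0,1)$ and at $(v,R'(v))$ shows that $J=\min_\Gamma g_m$ satisfies the assumptions of Lemma \ref{lem: bound}. Hence every monotone segmentation satisfies
\[
\mu u+\kappa\pi\geq\min_{H\in\mathcal H}(\mu u_H+\kappa\pi_H)\quad\text{for all }\mu,\kappa\geq0.
\]
By \eqref{eq: total}, the pair $(u_H,\pi_H)$ is continuous and affine on $\mathcal H$. So the set $\{(u_H,\pi_H):H\in\mathcal H\}+\mathbb R_+^2$ is closed and convex, and any point outside it can be strictly separated from it by nonnegative weights. It therefore contains $(u,\pi)$. \qed

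\subsection{Proof of Corollary \ref{cor: explicit}}
Let $\underline v\triangleq\min\supp x^*$. We take $f=-D'$ wherever the derivative exists, which is outside a countable set.

\medskip\noindent
\textbf{(part 1)} Let $Z$ be uniform on $[0,1]$ and $C=R'(Z)$. Then $\E[C]=R(1)=0$ and $e_H(t)=tD(t)-R(t)=0$. So $H\in\mathcal H$, $u_H=0$, and $\pi_H=\int_0^1z^2f(z)\,dz=\E[v^2]$.

Conversely, let $H\in\mathcal H$ have $u_H=0$, and let $h$ be the distribution function of $Z$. By right-continuity, for all $t$,
\[
0=e_H(t)=\E\big[(D(Z)-C)\ind\{Z\leq t\}\big]-\int_0^tf(v)h(v)\,dv.
\]
If $(z,c)\in\Gamma$ and $z>\underline v$, then $D(z)-c>0$, for otherwise $c=D(z)<1$ and a small positive price would earn more than $z$. The display therefore shows that $Z$ has no atom in $(\underline v,1]$. Outside a countable subset of this interval, $D(z)-c=zf(z)>0$. Hence $z\,dh(z)=h(z)\,dz$ on $(\underline v,1]$, and $h(1)=1$ gives $h(z)=z$ there. By \eqref{eq: total}, $\pi_H=\int_0^1vf(v)h(v)\,dv=\E[v^2]$. The first claim now follows from Theorem \ref{thm: monotone}.

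By convexity, all of $T$ is achievable exactly when $(0,\pi^*)$ is. Since $R$ is concave and vanishes at $0$ and $1$, we have $\E[v^2]=2\int_0^1R(t)\,dt\geq\pi^*$, with equality exactly when its graph consists of two line segments.

\medskip\noindent
\textbf{(part 2)} Let $\Omega(z)\triangleq\int_0^zv^2f(v)\,dv$. The integrand is log-concave, and the running integral of a log-concave function is log-concave \citep{prekopa}. Thus $m(z)\triangleq\Omega(z)/(z^2f(z))$ is continuous and nondecreasing on $(\underline v,1)$. Since $v^2f(v)=R(v)-vR'(v)$ is nondecreasing, we have $0\leq m(z)\leq z-\underline v$. So $m$ extends continuously to $[0,1]$, with $m=0$ on $[0,\underline v]$. With $\mu=\kappa=1$, for almost every $z$,
\[
A_m(z)=\Omega(1)-\frac{\Omega(z)}{z},\qquad \eta_m(z)\,zf(z)=\frac{\Omega(z)}{z},
\]
and $A_m(0)=\Omega(1)$. Lemma \ref{lem: bound} gives $u+\pi\geq\Omega(1)=\E[v^2]$, and part 1 shows that this bound is attained.

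\medskip\noindent
\textbf{(part 3)} Take $m=0$, $\mu=k+1$, and $\kappa=k+2$. Then $A_m(z)=k(1-z^{k+1})$ and $\eta_m(z)\,zf(z)=kz^{k+1}$. Lemma \ref{lem: bound} gives
\[
(k+1)u+(k+2)\pi\geq k,
\]
which is the stated inequality because $w^*=k/(k+1)$. It holds with equality at $(0,\E[v^2])=(0,k/(k+2))$. It also holds with equality at $(u^*,\pi^*)$, since $(k+1)(u^*+\pi^*)=A_m(\pbar)$ and $\pi^*=k\pbar^{\,k+1}$. These two points and the two efficient vertices of $T$ are the vertices of the stated set. All four are achievable, so the whole set is achievable by convexity. \qed

\end{document}
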